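# Optimal Purity Estimation with Joint Measurements of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of the purity of a $d$-dimensional state to multiplicative error $\varepsilon$ when at most $t$ copies can be measured jointly. The copy complexity was known at the two endpoints: Acharya, Issa, Shende and Wagner determined it for unrestricted measurements, and Lee and Wadhwa recently determined it for $t=1$. We determine it for every $t$. With adaptive measurements it is

$$
\Theta\left(\frac{\sqrt d}{\varepsilon^2}+\frac d\varepsilon+\min\left\{\frac{d^{3/2}}{t^{1/4}\varepsilon}+\frac{d}{\sqrt t\,\varepsilon^2},\ \frac{d^2}{\sqrt t\,\varepsilon},\ \frac{d^2}{t\varepsilon^2}\right\}\right),
$$

with absolute constants and no assumed relation between $d$, $\varepsilon$ and $t$. This gives, at every precision, the smallest block size that attains the unrestricted rate. We also determine the non-adaptive complexity for $\varepsilon\le 1/d$. In that range adaptivity saves a factor of up to $\sqrt{d/t}$, and the saving disappears at $t\asymp d$.

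The main technical result bounds the information that an adaptive protocol gains about the scale of a Gaussian perturbation of the maximally mixed state. To prove it, we write a block of $t$ copies as a mixture indexed by about $\sqrt t$ Gaussian vectors. This gives a slowly varying upper envelope for the Fisher matrix of every measurement.

## 1 Introduction

The purity $\operatorname{tr}(\rho^2)$ of a $d$-dimensional state can be as small as $1/d$, so it is natural to ask for an estimate with small relative error. Equivalently, one asks for the second Rényi entropy to small additive error.

The cost depends on how many copies can be measured together. With a single measurement on all copies, it is of order

$$
n_\infty:=\frac{\sqrt d}{\varepsilon^2}+\frac d\varepsilon
$$

by [AISW20]. For measurements on one copy at a time, Lee and Wadhwa [LW26] proved that the non-adaptive complexity is $\Theta(d^{3/2}/\varepsilon+d/\varepsilon^2)$ and that the adaptive complexity is

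$$
\Theta\left(\min\left\{\frac{d^{3/2}}{\varepsilon}+\frac d{\varepsilon^2},\ \frac{d^2}{\varepsilon}+\frac{\sqrt d}{\varepsilon^2}\right\}\right). \tag{1.1}
$$

A device that holds $t$ copies at a time lies between these extremes. Wadhwa and Chen [WC26] gave a non-adaptive estimator for this setting, but polynomial gaps remained between the upper and lower bounds.

**Definition 1.1.** A *$t$-copy protocol* works in rounds. In each round it applies a POVM to at most $t$ fresh copies of $\rho$ and keeps only the classical outcome. The block size and the POVM may depend on a random seed and on earlier outcomes. The protocol is *non-adaptive* if they depend only on the seed. It solves *$(d,\varepsilon)$-purity estimation* with $n$ copies if it never uses more than $n$ copies and, for every $d$-dimensional $\rho$, its output satisfies

$$
\Pr\big[|\widehat P-\operatorname{tr}(\rho^2)|\le\varepsilon\operatorname{tr}(\rho^2)\big]\ge 2/3 .
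$$

> **Question 1.** *What is the copy complexity of purity estimation as a function of $d$, $\varepsilon$ and $t$?*

For $t=1$, adaptivity helps exactly when $\varepsilon=o(1/d)$ [LW26]. It cannot help once all copies fit in one block.

> **Question 2.** *At what block size does the high-precision advantage of adaptivity disappear?*

### 1.1 Our results

Throughout, $d$ is larger than an absolute constant, $\varepsilon$ is smaller than an absolute constant, and $t\ge1$ is any integer. Our first result shows that the estimator of [WC26] is optimal among non-adaptive protocols at high precision.

**Theorem 1.2 (Non-adaptive measurements).** *Every non-adaptive $t$-copy protocol for $(d,\varepsilon)$-purity estimation uses $\Omega(d/(\sqrt t\,\varepsilon^2))$ copies. For $\varepsilon\le1/d$, the non-adaptive copy complexity is*

$$
\Theta\left(\frac{\sqrt d}{\varepsilon^2}+\frac{d}{\sqrt t\,\varepsilon^2}\right).
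$$

Our main result answers Question 1.

**Theorem 1.3 (Adaptive measurements).** *The copy complexity of $(d,\varepsilon)$-purity estimation with $t$-copy protocols is*

$$
\Theta\left(\frac{\sqrt d}{\varepsilon^2}+\frac d\varepsilon+\min\left\{\frac{d^{3/2}}{t^{1/4}\varepsilon}+\frac{d}{\sqrt t\,\varepsilon^2},\ \frac{d^2}{\sqrt t\,\varepsilon},\ \frac{d^2}{t\varepsilon^2}\right\}\right). \tag{1.2}
$$

The case $t=1$ is (1.1), and large $t$ gives $n_\infty$. In between, the theorem improves both the upper and the lower bounds. For example, take $t=\sqrt d$ and $\varepsilon=d^{-9/8}$. The results cited above place the complexity between $d^{22/8}$ and $d^{24/8}$, and it is in fact $\Theta(d^{23/8})$.

The two theorems also answer Question 2. For $\varepsilon\le 1/d$, the ratio of the non-adaptive to the adaptive complexity is

$$
\Theta\Big(1+\min\big\{\sqrt{d/t},\ 1/(d\varepsilon)\big\}\Big).
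$$

We do not determine the non-adaptive complexity for all $t$ when $\varepsilon>1/d$.

Finally, (1.2) shows that $O(n_\infty)$ copies suffice if and only if $t=\Omega(t^*)$, where $t^*$ is given below.

| Precision | Threshold $t^*$ |
|---|---|
| $\varepsilon\ge d^{-1/2}$ | $d/\varepsilon$ |
| $d^{-5/8}\le\varepsilon\le d^{-1/2}$ | $d^{3/2}$ |
| $d^{-3/4}\le\varepsilon\le d^{-5/8}$ | $(d\varepsilon)^4$ |
| $d^{-1}\le\varepsilon\le d^{-3/4}$ | $d$ |
| $d^{-3/2}\le\varepsilon\le d^{-1}$ | $d^3\varepsilon^2$ |
| $\varepsilon\le d^{-3/2}$ | $1$ |

To check this, find where each of the three entries of the minimum drops to $n_\infty$. For $\varepsilon\ge d^{-1/2}$ this happens at $t\asymp d^2$, $d^2$ and $d/\varepsilon$. For smaller $\varepsilon$ it happens at $t\asymp\max\{d,(d\varepsilon)^4\}$, $d^3\varepsilon^2$ and $d^{3/2}$.

### 1.2 Technical overview

#### 1.2.1 Our estimators

We combine the two-stage design of [LW26] with the unbiased $t$-copy tomography of [PSW25, PSTW25]. We first compute an estimate $\hat\rho$, and then measure it as an observable on fresh copies. The mean outcome attains the first entry of the minimum in (1.2). A correction that cancels the linear part of the tomography error attains the second. The third comes from a known swap-based estimator.

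#### 1.2.2 Lower bound ideas

**Testing a Gaussian scale.** As in [LW26], the hard states are $(I+\sqrt v\,z)/d$, where $z$ is a standard Gaussian traceless Hermitian matrix. A purity estimator must detect small changes in $v$, so we bound the Fisher information about $v$.

Lee and Wadhwa do this by simulating each measurement with noisy linear queries to $z$, which keep the posterior Gaussian. Their simulation uses the linearity of single-copy outcome probabilities. Our outcome probabilities have degree $t$, and their logarithms need not be concave.

**Integration by parts.** The score for $\log\sqrt v$ is the posterior mean of $|z|^2-\mathbb E|z|^2$. We may subtract from this the posterior divergence of any vector field. We use the field $(I+\Gamma)^{-1}z$, where $\Gamma$ bounds the accumulated Fisher matrix. This field dilates $z$ only in the directions that the protocol has left poorly measured. The resulting information bound is $O(\operatorname{tr}\Gamma)$, provided that $\Gamma$ varies slowly with $z$ and controls the Hessian of the log-likelihood.

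**A smooth envelope.** To obtain such a $\Gamma$, we write $\rho^{\otimes t}$ as a mixture of fixed states. In each of them a subset of the copies is maximally mixed, and the rest are prepared from about $\sqrt t$ Gaussian vectors. A perturbation of $\rho$ can be assigned either to the maximally mixed copies or to the covariance of the vectors. This gives two formulas for the score of a measurement. The first defines the envelope, and the second shows that it varies slowly. The covariance between the two is the Hessian of the log-likelihood.

### 1.3 Related work

**Purity and moment estimation.** The closest works are [AISW20, WC26, LW26]. For additive error, see [ALL22] for single-copy upper bounds and [LLTQL26] for tight bounds with limited quantum memory. Liu [Liu26] treats higher moments with single-copy measurements. Additive-error purity estimation is already solved optimally by the two-copy swap test, so the dependence on large $t$ is specific to relative error.

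**Limited entanglement.** The tradeoff for tomography is known [CLL24, PSW25, KLMR26, NZ26]. Its lower bounds rest on an $O(t^{3/2})$ estimate for the trace of the Fisher matrix of one block. Lemma 5.2 recovers this estimate and adds the smoothness and Hessian bounds that we need.

For mixedness testing, [CCHL21] proved lower bounds at small $t$. At trace distance $\alpha\lesssim d^{-3/2}t^{-7/4}$, [WC26] proved a non-adaptive certification bound of $\Omega(d^{3/2}/(t^{1/4}\alpha^2))$, which has the form of one term of (1.2). Reductions from mixedness testing cannot give our main lower bound. For $\varepsilon\le1/d$, the associated testing problem needs only $O(d^{3/2}/\varepsilon)=O(n_\infty)$ copies even when $t=1$; see [CHLL22].

**Statistical tools.** Writing a quantum model as a classical mixture of fixed states is Matsumoto's reverse estimation [Mat05]. Our choice of the number of Gaussian vectors follows the quasi-purification of [PSTW25]. The integration by parts is in the spirit of the van Trees inequality [GL95]. We also use Louis's missing-information identity [Lou82] and Tropp's matrix supermartingale [Tro11].

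## 2 Preliminaries

Write $P_k=\operatorname{tr}(\rho^k)$. We often use $P_2\ge1/d$ and $P_3\le P_2^{3/2}\le\sqrt d\,P_2^2$. The letter $C$ and the symbol $\lesssim$ refer to absolute constants. A term $o(1)$ tends to zero as $d\to\infty$, uniformly in all other parameters. Logarithms are natural, and $\|\cdot\|_p$ is the Schatten norm.

Let $\mathbb H$ be the Euclidean space of traceless Hermitian $d\times d$ matrices. It has dimension $D=d^2-1$, inner product $A\cdot B=\operatorname{tr}(AB)$ and norm $|A|=\|A\|_2$. Fix an orthonormal basis $e_1,\dots,e_D$.

We write POVMs with discrete outcomes. For a general POVM $M$, replace the effects by their densities with respect to $\operatorname{tr}M(\cdot)$, and sums by integrals. A *transcript* consists of the seed and all outcomes.

If a differentiable family of distributions $q_v$ has Fisher information $I_v=\mathbb E(\partial_v\log q_v)^2$, then Cauchy–Schwarz gives

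$$
d_{\rm TV}(q_{v_0},q_{v_1})\le\frac12\int_{v_0}^{v_1}\sqrt{I_v}\,dv. \tag{2.1}
$$

**Fact 2.1 ([AISW20]).** *Purity estimation requires $\Omega(n_\infty)$ copies, even with unrestricted measurements.*

**Fact 2.2 ([PSW25]; [PSTW25, Theorem 1.9]).** *There is a measurement on $\rho^{\otimes t}$ whose Hermitian output $\hat\rho$ satisfies $\mathbb E\hat\rho=\rho$ and*

$$
\mathbb E\,\hat\rho^{\otimes2}=\frac{t-1}t\rho^{\otimes2}+\frac1t(\rho\otimes I+I\otimes\rho)\,\mathrm{SWAP}+\frac{\bar\ell}{t^2}\,\mathrm{SWAP}-\mathrm{Lower}_\rho .
$$

*Here $\bar\ell\le2\sqrt t$, and $\mathrm{Lower}_\rho$ is a nonnegative combination of matrices $X\otimes X$ with $X$ Hermitian.*

For a partition $\lambda\vdash t$ with $\ell(\lambda)\le d$ rows, let $\Pi_\lambda$ be the Schur–Weyl projector on $(\mathbb C^d)^{\otimes t}$. These projectors sum to $I$ and commute with every $A^{\otimes t}$.

**Fact 2.3.**

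1. *(Branching rule.) Let $\Pi_\mu^S$ be a Schur–Weyl projector on the factors in $S\subseteq[t]$. Then $\Pi_\lambda(\Pi^S_\mu\otimes I)=0$ unless $\mu\subseteq\lambda$.*
2. *([Juc74].) Let $V_\pi$ permute $k$ tensor factors. Then $\sum_{\pi\in S_k}\ell^{\,\mathrm{cyc}(\pi)}V_\pi=\sum_{\mu\vdash k}c_\mu(\ell)\Pi_\mu$, where $c_\mu(\ell)=\prod_{(i,j)\in\mu}(\ell+j-i)$.*
3. *(RSK; see [OW15].) Draw $\lambda$ with probability $\operatorname{tr}(\Pi_\lambda\rho^{\otimes t})$. Then $\lambda_1$ and $\ell(\lambda)$ are distributed as the lengths of the longest weakly increasing and the longest strictly decreasing subsequence of $t$ independent samples from the spectrum of $\rho$.*

Call a POVM *refined* if each effect is nonzero and supported in the range of a single $\Pi_\lambda$. Call a protocol *regular* if it has a fixed number $N$ of rounds, all of the same block size, and all its POVMs are refined.

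**Lemma 2.4.** *A $t$-copy protocol using $n$ copies can be simulated by a regular protocol with block size at most $2t$ that uses at most $4n$ copies. The simulation preserves non-adaptivity.*

*Proof.* Let $k=\min\{t,n\}$. Merge consecutive rounds until they have consumed at least $k$ copies or the protocol stops, and repeat. Each merged round is a POVM on $2k$ copies, some of which are ignored. After padding, there are $\lceil n/k\rceil$ rounds.

Now replace each effect $M_y$ by the nonzero effects $\Pi_\lambda M_y\Pi_\lambda$. The law of $y$ is unchanged, because $\Pi_\lambda$ commutes with tensor powers of $\rho$. ∎

## 3 Non-adaptive estimators

Both non-adaptive upper bounds that we need come from earlier work.

**Theorem 3.1 ([WC26, Theorem 1.4]).** *There is a non-adaptive $t$-copy purity estimator using*

$$
O\left(n_\infty+\frac{d^2}{\sqrt t\,\varepsilon}+\frac d{\sqrt t\,\varepsilon^2}\right)
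$$

*copies.*

The second is the estimator of [BOW19], run in batches as in [WC26, Appendix A]. We include the relative-error calculation.

**Proposition 3.2.** *There is a non-adaptive $t$-copy purity estimator using $O(n_\infty+d^2/(t\varepsilon^2))$ copies.*

*Proof.* For $t=1$, use Theorem 3.1. We may also assume $t\le\lceil n_\infty\rceil$, since the claimed bound is already $O(n_\infty)$ at that block size.

On each block, measure $\binom t2^{-1}\sum_{i<j}\mathrm{SWAP}_{ij}$, which has mean $P_2$. A product of two swaps has mean $1$, $P_3$ or $P_2^2$ when they share two, one or no positions, respectively. The variance per block is therefore at most $4/t^2+4P_3/t$. The average over $m/t$ blocks has variance at most

$$
4P_2^2\left(\frac{d^2}{mt}+\frac{\sqrt d}m\right).
$$

Chebyshev's inequality completes the proof. ∎

## 4 Adaptive estimators

**Theorem 4.1.** *There is a $t$-copy purity estimator using*

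$$
O\left(n_\infty+\min\left\{\frac{d^{3/2}}{t^{1/4}\varepsilon}+\frac d{\sqrt t\,\varepsilon^2},\ \frac{d^2}{\sqrt t\,\varepsilon}\right\}\right)
$$

*copies.*

**Algorithm.** Let $m$ be a multiple of $t$.

1. Apply Fact 2.2 to $m/t$ blocks, and let $\hat\rho$ be the average output.
2. Measure the observable $\hat\rho$ on each of $m$ fresh copies, and let $Y$ be the average outcome.
3. Repeat both steps independently to obtain $\hat\rho'$ and $Y'$.
4. Return either $Y$ or $Z=Y+Y'-\operatorname{tr}(\hat\rho\hat\rho')$, according to which entry of the minimum is smaller.

**Lemma 4.2.** *Both $Y$ and $Z$ have mean $P_2$, and*

$$
\frac{\operatorname{Var}Y}{P_2^2}\lesssim\frac{\sqrt d+d/\sqrt t}{m}+\frac{d^2+d^3/\sqrt t}{m^2},
\qquad
\frac{\operatorname{Var}Z}{P_2^2}\lesssim\frac{\sqrt d}m+\frac{d^2+d^4/t}{m^2}.
$$

*Proof of Theorem 4.1.* If $t\ge n_\infty$, use Proposition 3.2. Otherwise, rounding $m$ up to a multiple of $t$ costs $O(n_\infty)$ copies. Lemma 4.2 and Chebyshev's inequality give the first entry of the minimum for $Y$ and the second for $Z$. ∎

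*Proof of Lemma 4.2.* Put $E=\hat\rho-\rho$ and $E'=\hat\rho'-\rho$. By Fact 2.2, every Hermitian $A$ satisfies

$$
\mathbb E[\operatorname{tr}(AE)^2]\le\frac2m\left(\operatorname{tr}(\rho A^2)+\frac{\operatorname{tr}(A^2)}{\sqrt t}\right).
$$

Thus the covariance operator $\mathcal C$ of $E$ is dominated by the map $A\mapsto(\rho A+A\rho+2A/\sqrt t)/m$. This map has eigenvalues $\gamma_{ij}=(p_i+p_j+2/\sqrt t)/m$, where the $p_i$ are the eigenvalues of $\rho$. Consequently,

$$
\begin{aligned}
\mathbb E[\operatorname{tr}(\rho E)^2]&\lesssim\frac{P_3+P_2/\sqrt t}m,\\
\mathbb E\operatorname{tr}(\rho E^2)&\le\sum_{i,j}\frac{p_i+p_j}2\gamma_{ij}\lesssim\frac{dP_2+d/\sqrt t}m,\\
\mathbb E[\operatorname{tr}(EE')^2]&=\operatorname{tr}(\mathcal C^2)\le\sum_{i,j}\gamma_{ij}^2\lesssim\frac{dP_2+d^2/t}{m^2}.
\end{aligned}
$$

Given $\hat\rho$ and $\hat\rho'$, the mean of $Y$ is $P_2+\operatorname{tr}(\rho E)$ and the mean of $Z$ is $P_2-\operatorname{tr}(EE')$. Both estimators are therefore unbiased. The expected conditional variance of each is at most

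$$
\frac2m\,\mathbb E\operatorname{tr}(\rho\hat\rho^2)=\frac2m\big(P_3+\mathbb E\operatorname{tr}(\rho E^2)\big).
$$

Apply the law of total variance and divide by $P_2^2$. For $Z$, also use $d^3/\sqrt t\le d^2+d^4/t$. ∎

## 5 Non-adaptive lower bounds

**Theorem 5.1.** *Every non-adaptive $t$-copy purity estimator uses $\Omega(d/(\sqrt t\,\varepsilon^2))$ copies.*

Together with Fact 2.1 and Theorem 3.1, this proves Theorem 1.2. We first introduce the hard states and the envelope lemma, which are used again in Section 6.

Let $\mathcal D=\{\theta\in\mathbb H:\|\theta\|_\infty<1/4\}$. Set $\rho_\theta=(I+\theta)/d$ for $\theta\in\mathcal D$, and $\rho_\theta=I/d$ otherwise. We take

$$
\theta=\sqrt v\,z,\qquad z\sim\mathcal N(0,I_D),\qquad 0<v\le c_0/d,\qquad c_0=10^{-4}.
$$

Let $\mathcal G=\{\|z\|_\infty<8\sqrt d\}$. For a unit vector $\psi$, the variable $\langle\psi|z|\psi\rangle$ is a centered Gaussian of variance at most one. A union bound over a $1/4$-net gives

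$$
\Pr[z\notin\mathcal G]\le2\cdot9^{2d}e^{-8d}\le e^{-d}. \tag{5.1}
$$

On $\mathcal G$ we have

$$
\operatorname{tr}(\rho_\theta^2)=\frac1d+\frac{v|z|^2}{d^2}\le\frac2d. \tag{5.2}
$$

Fix a smooth cutoff $\chi:\mathbb H\to[0,1]$ that equals $1$ on $\mathcal G$, vanishes when $\|z\|_\infty\ge16\sqrt d$, and has $|\nabla\chi|\le1$. On its support, $\sqrt v\,z\in\mathcal D$ and $|z|\le16d$.

For a refined POVM $\{M_y\}$ on $t$ copies and $\theta\in\mathcal D$, define

$$
L_y(\theta)=\operatorname{tr}(M_y\rho_\theta^{\otimes t}),\qquad g_y=\nabla_\theta\log L_y,\qquad H_y=-\nabla_\theta^2\log L_y .
$$

Since $I+\theta\succeq\frac34I$, directional derivatives satisfy $|\partial_B^kL_y|\le(\frac43t\|B\|_\infty)^kL_y$. This gives the crude bounds

$$
|g_y|\le2t,\qquad\|H_y\|_\infty\le4t^2. \tag{5.3}
$$

**Lemma 5.2 (Smooth envelope).** *Let $t\le d^2$. There is a family of probability densities $p_\theta(x)$, $\theta\in\mathcal D$, whose score $\zeta=\nabla_\theta\log p_\theta$ satisfies $\mathbb E\zeta\zeta^\top\preceq C\sqrt t\,I$, with the following property.*

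*For every refined POVM on $t$ copies there are matrices $0\preceq\widehat F(x)\preceq(4t/d)I$, independent of $\theta$, such that*

$$
F(\theta):=\int\widehat F(x)\,p_\theta(x)\,dx
$$

*is smooth, can be differentiated under the integral, and satisfies, for $y\sim L_y(\theta)$:*

1. *$\mathbb E\,g_yg_y^\top\preceq F(\theta)$ and $\operatorname{tr}F(\theta)\le Ct^{3/2}$.*
2. *If $t\le2d$ and $a\ge d/\log d$, then $\mathbb E\,e^{H_y/a}\preceq(1+d^{-20})I+F(\theta)/a$.*

The proof is in Appendix A. The mixture form of $F$ forces it to vary slowly, in the following sense.

**Lemma 5.3.** *Let $F_1,\dots,F_N$ be the envelopes of any $N$ refined POVMs on $t\le d^2$ copies. Put*

$$
n=Nt,\qquad\tau=vn\sqrt t,\qquad\Gamma_j(z)=vF_j(\sqrt v\,z),\qquad\Gamma=\sum_j\Gamma_j .
$$

*On the support of $\chi$, we have $\operatorname{tr}\Gamma\le C\tau$, and every vector $u$ satisfies*

$$
\sum_{b=1}^D|(\partial_{z_b}\Gamma)u|^2\le\frac{C\tau}D\,u^\top\Gamma u .
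$$

*Proof.* The trace bound follows from Lemma 5.2(1). Let $\widehat\Gamma(x)=v\sum_j\widehat F_j(x)$, so that $0\preceq\widehat\Gamma\preceq(4vn/d)I$. The density $p_\theta$ is the same for all POVMs. Hence $\Gamma=\mathbb E_x\widehat\Gamma$ and $\partial_{z_b}\Gamma=\sqrt v\,\mathbb E_x[\zeta_b\widehat\Gamma]$.

For a scalar function $f(x)$, Cauchy–Schwarz gives $|\mathbb E[f\zeta]|^2\le C\sqrt t\,\mathbb Ef^2$. Applying this to each coordinate of $\widehat\Gamma u$ yields

$$
\sum_b|(\partial_{z_b}\Gamma)u|^2\le Cv\sqrt t\;\mathbb E_x|\widehat\Gamma u|^2\le4C\tau\,\frac vd\,u^\top\Gamma u .
$$

Finally, $v/d\le1/D$. ∎

*Proof of Theorem 5.1.* For $t>d$, use Fact 2.1. By Lemma 2.4, it therefore suffices to treat regular protocols with $t\le2d$. Put $v_0=c_0/(2d)$ and $v_1=v_0+10\varepsilon/d$.

Fix the seed, a round $j$, and $v\in[v_0,v_1]$. By non-adaptivity, the POVM of round $j$ does not depend on $z$. Let $\kappa=\mathbb E_z[\chi\,z^\top\Gamma_jz]$ and $\tau_1=vt^{3/2}$. Gaussian integration by parts and Lemma 5.3 with $N=1$ give

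$$
\begin{aligned}
\kappa&=\mathbb E\Big[\chi\operatorname{tr}\Gamma_j+\chi\sum_be_b\cdot(\partial_{z_b}\Gamma_j)z+\nabla\chi\cdot\Gamma_jz\Big]\\
&\le C\tau_1+C\sqrt{\tau_1\kappa}+C\tau_1de^{-d}.
\end{aligned}
$$

Hence $\kappa\lesssim\tau_1\le t^{3/2}/d$.

With probability at least $1/2$, both $z\in\mathcal G$ and $|z|^2\ge d^2/2$. For each such $z$, (5.2) shows that the purities at $v_0$ and $v_1$ are at most $2/d$ and differ by at least $5\varepsilon/d$. A successful estimator must make the two transcript laws $1/3$-far in total variation.

For fixed $z\in\mathcal G$, the Fisher information about $v$ is at most $\mathbb E_{\rm seed}\sum_jz^\top\Gamma_jz/(4v^2)$. Apply (2.1), average over $z$, and use Jensen's inequality:

$$
\frac16\le\int_{v_0}^{v_1}\sqrt{\frac{CNt^{3/2}}d}\,\frac{dv}{4v}\lesssim\varepsilon\sqrt{\frac{n\sqrt t}d}.
$$

This is the claimed bound. ∎

## 6 Adaptive lower bounds

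**Theorem 6.1.** *If a $t$-copy protocol solves $(d,\varepsilon)$-purity estimation with $n$ copies, then*

$$
n\gtrsim\min\left\{\frac d{\sqrt t\,\varepsilon^2},\ \frac{d^2}{\sqrt t\,\varepsilon}\right\} \tag{6.1}
$$

*and*

$$
n\gtrsim\min\left\{\frac{d^{3/2}}{t^{1/4}\varepsilon},\ \frac{d^2}{t\varepsilon^2}\right\}. \tag{6.2}
$$

Most of the work goes into (6.1). We reduce both bounds to testing a Gaussian scale in Section 6.1, bound the information about that scale in Section 6.2, and conclude in Section 6.3.

### 6.1 Reduction to testing a Gaussian scale

Draw $z$ once, run a protocol on $\rho_{\sqrt v z}$, and let $T$ be the transcript. Differentiating the Gaussian density of $\theta$ shows that the score of the marginal law of $T$, with respect to $v$, is $\mathbb E[|z|^2-D\mid T]/(2v)$. Its Fisher information is therefore $J(v)/(4v^2)$, where

$$
J(v):=\mathbb E\Big[\big(\mathbb E[\,|z|^2-D\mid T\,]\big)^2\Big].
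$$

The following reduction is essentially that of [LW26].

**Lemma 6.2.** *Suppose $10\varepsilon/d\le v_0\le\frac{c_0}2\min\{1/d,\varepsilon\}$. For every $(d,\varepsilon)$-purity estimator there is $v\in[v_0,2v_0]$ with*

$$
J(v)\ge\left(\frac{dv_0}{10\varepsilon}\right)^2\ge1 .
$$

*Proof.* Let $v_1=v_0+10\varepsilon/d\le2v_0$. The variable $v_i|z|^2/d^2$ has variance $2Dv_i^2/d^4\le2c_0^2\varepsilon^2/d^2$. By (5.1), (5.2) and Chebyshev's inequality, with probability at least $0.99$ the purity is at most $2/d$ and lies within $\varepsilon/d$ of $1/d+v_iD/d^2$.

The output of the estimator is then within $3\varepsilon/d$ of this center with overall probability at least $0.65$. The two centers differ by more than $6\varepsilon/d$, so the transcript laws have total variation distance at least $0.3$. By (2.1),

$$
0.3\le\frac{10\varepsilon}{4dv_0}\,\sup_{v\in[v_0,v_1]}\sqrt{J(v)},
$$

which implies the lemma. ∎

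### 6.2 Information about the scale

**Theorem 6.3.** *Consider a regular protocol with block size $t$ that uses $n=Nt\le d^4$ copies. Let $v\le c_0/d$.*

1. *If $t\le2d$, then $J(v)\le Cvn\sqrt t+o(1)$.*
2. *If $t\le d^2$, then $J(v)\le Cv^2\big(n^2\sqrt t/d+nt\big)+o(1)$.*

In this subsection all derivatives are with respect to $z$, with the transcript held fixed. Let $L_j$ be the probability of the $j$th observed outcome under the $j$th POVM. Put

$$
g_j=\nabla\log L_j,\qquad H_j=-\nabla^2\log L_j,\qquad g=\sum_jg_j,\qquad H=\sum_jH_j .
$$

Thus $g_j$ and $H_j$ are $\sqrt v$ and $v$ times the corresponding quantities of Section 5.

Define $\Gamma_j$, $\Gamma$ and $\tau$ as in Lemma 5.3, using the POVMs selected along $T$. Given $z$, the matrix $\Gamma_j$ is determined before round $j$. The $g_j$ are martingale differences with conditional covariance at most $\Gamma_j$. Hence, for $z$ in the support of $\chi$ and every $k\le N$,

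$$
\mathbb E[g\mid z]=0,\qquad\mathbb E\big[\,|g_1+\dots+g_k|^2\mid z\big]\le C\tau. \tag{6.3}
$$

Let $U(z,T)$ be a vector field that is smooth in $z$ and vanishes outside the support of $\chi$. Define

$$
\delta U=(z-g)\cdot U-\operatorname{div}U .
$$

**Lemma 6.4.** *We have $\mathbb E[\delta U\mid T]=0$. With $W=z-U$,*

$$
\begin{aligned}
J(v)&\le\mathbb E\big(|z|^2-D-\delta U\big)^2\\
&=\mathbb E\Big[2z\cdot W+|W|^2-2\operatorname{div}W+\operatorname{tr}\big((\nabla W)^2\big)+U^\top HU\Big].
\end{aligned}
$$

*Proof.* The posterior density is $\pi(z)\propto e^{-|z|^2/2}\prod_jL_j$, and $\pi\,\delta U=-\operatorname{div}(\pi U)$. Integration by parts gives, for smooth $f$,

$$
\mathbb E[f\,\delta U\mid T]=\mathbb E[U\cdot\nabla f\mid T].
$$

Taking $f=1$ proves the first claim. The inequality for $J(v)$ then follows from conditional Jensen.

Next, direct differentiation gives

$$
U\cdot\nabla(\delta U)=U^\top(I+H)U+\operatorname{tr}\big((\nabla U)^2\big)+\delta\big((\nabla U)U\big),
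$$

and the last term has conditional mean zero. Taking $f=\delta U$ and $f=|z|^2-D$, we obtain

$$
\mathbb E(|z|^2-D-\delta U)^2=2D+\mathbb E\big[-4z\cdot U+|U|^2+\operatorname{tr}((\nabla U)^2)+U^\top HU\big].
$$

Substitute $U=z-W$ and use $\mathbb E|z|^2=D$. ∎

For part 1 of Theorem 6.3, set

$$
A=(I+\Gamma)^{-1},\qquad u=Az,\qquad w=z-u=\Gamma u,\qquad q=z\cdot w=u^\top\Gamma u+|w|^2 .
$$

The vector $u$ depends on the whole transcript. We therefore cannot bound $u^\top Hu$ by taking conditional expectations one round at a time. The next lemma handles this dependence.

**Lemma 6.5.** *If $t\le2d$, then every nonzero $z\in\mathcal G$ satisfies*

$$
\mathbb E[u^\top Hu\mid z]\le3\,\mathbb E[q\mid z]+d^{-8}|z|^2 .
$$

*Proof.* Condition on $z$. Let $K=10\log d$ and $\eta=d^{-20}$. Apply Lemma 5.2(2) with $a=1/(vK)\ge d/\log d$. Since $\log X\preceq X-I$ for $X\succ0$, we get

$$
\log\mathbb E[e^{KH_j}\mid\text{past}]\preceq\eta I+K\Gamma_j .
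$$

Lieb's concavity theorem implies that $\mathbb E\operatorname{tr}e^{B+X}\le\operatorname{tr}\exp(B+\log\mathbb Ee^X)$ for a fixed symmetric $B$ and a random symmetric $X$ [Tro11]. Let $P_\perp$ be the projector onto $z^\perp\subset\mathbb H$. Applying the inequality in each round, and using monotonicity of the trace exponential, gives

$$
\mathbb E\operatorname{tr}e^{K(H-\Gamma-P_\perp)}\le e^{N\eta}\operatorname{tr}e^{-KP_\perp}=e^{N\eta}\big(1+(D-1)e^{-K}\big).
$$

Let $\xi=\max\{-1,\lambda_{\max}(H-\Gamma-P_\perp)\}$. Then $\mathbb Ee^{K\xi}\le e^{N\eta}(1+De^{-K})$. By Jensen's inequality,

$$
\mathbb E\xi\le\frac{N\eta+De^{-K}}K\le d^{-8}.
$$

Finally, $P_\perp u=-P_\perp w$, $|u|\le|z|$ and $\xi+1\ge0$. Therefore

$$
u^\top(H-\Gamma)u\le\xi|u|^2+|w|^2\le(\xi+1)|z|^2-|u|^2+|w|^2=\xi|z|^2+2q .
$$

Add $u^\top\Gamma u\le q$ and take expectations. ∎

Write $\mathbb E_{\mathcal G}[X]=\mathbb E[X\mathbf 1_{z\in\mathcal G}]$. By (5.3), Lemma 5.3 and $n\le d^4$, every integrand in the next two proofs is bounded in absolute value by $d^C(1+|z|^4)$. By (5.1) and Cauchy–Schwarz, replacing $\mathbb E$ with $\mathbb E_{\mathcal G}$ changes each expectation by $o(1)$.

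*Proof of Theorem 6.3(1).* We always have $J(v)\le\operatorname{Var}|z|^2=2D$, so assume $\tau\le D$. Take $U=\chi u$. Then $W=w$ on $\mathcal G$.

Differentiating $w=z-Az$ gives $\nabla w=(I-A)+R$, where the $b$th column of $R$ is $A(\partial_b\Gamma)u$. We have $0\preceq I-A\preceq I$ and $\operatorname{tr}(I-A)\le\operatorname{tr}\Gamma\le C\tau$. Lemma 5.3 gives $\|R\|_2^2\le C\tau q/D$. Since $|\operatorname{tr}R|\le\sqrt D\,\|R\|_2$, it follows that

$$
|\operatorname{div}w|\le C\tau+C\sqrt{\tau q},\qquad\|\nabla w\|_2^2\le C\tau+Cq. \tag{6.4}
$$

We next bound $\bar q=\mathbb E_{\mathcal G}[q]$. The identities $\mathbb E\,\delta U=0$ and $\mathbb E[g\mid z]=0$ give

$$
\mathbb E[z\cdot W-\operatorname{div}W]=-\mathbb E[g\cdot U]=\mathbb E[\chi\,g\cdot w].
$$

By (6.3), (6.4) and $|w|^2\le q$,

$$
\bar q=\mathbb E_{\mathcal G}[\operatorname{div}w+g\cdot w]+o(1)\le C\tau+C\sqrt{\tau\bar q}+o(1).
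$$

Thus $\bar q\le C\tau+o(1)$. Lemmas 6.4 and 6.5, together with (6.4), now yield

$$
J(v)\le\mathbb E_{\mathcal G}\big[3q+2|\operatorname{div}w|+\|\nabla w\|_2^2+u^\top Hu\big]+o(1)\le C\tau+o(1).
$$

Since $\tau=vn\sqrt t$, this proves part 1. ∎

*Proof of Theorem 6.3(2).* Take $U=\chi\,(z+g)$, and let $\Delta$ denote the Laplacian. On $\mathcal G$,

$$
|z|^2-D-\delta U=|g|^2+\operatorname{div}g=2\sum_jg_j\cdot\sum_{i<j}g_i+\sum_j\frac{\Delta L_j}{L_j}.
$$

Outcome probabilities sum to one, so both sums over $j$ are martingales given $z$. By (6.3) and $\Gamma_j\preceq(4vt/d)I$, the first has second moment at most $CN(vt/d)\tau=Cv^2n^2\sqrt t/d$.

For the second, put $\sigma=\rho_\theta^{\otimes t}$. Then $\Delta\sigma=vQ$, where $Q=\sum_{i<k}Q_{ik}$ and

$$
Q_{ik}=\frac2{d^2}\Big(\sum_be_b\otimes e_b\Big)_{ik}\otimes\rho_\theta^{\otimes([t]\setminus\{i,k\})}.
$$

For any POVM, Cauchy–Schwarz gives

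$$
\sum_y\frac{\operatorname{tr}(M_yQ)^2}{\operatorname{tr}(M_y\sigma)}\le\sum_y\operatorname{tr}(M_yQ\sigma^{-1}Q)=\operatorname{tr}(Q\sigma^{-1}Q).
$$

Cross terms between distinct pairs vanish, because a position belonging to just one pair contributes a factor $\operatorname{tr}e_b=0$. Each diagonal term is at most $4d^{-4}(4d/3)^2D\le8$. Hence each $\Delta L_j/L_j$ has conditional second moment at most $4v^2t^2$, and their sum has second moment at most $4v^2nt$. The inequality in Lemma 6.4 finishes the proof. ∎

### 6.3 Combining the bounds

*Proof of Theorem 6.1.* If $\varepsilon<d^{-3/2}$ or $t>d^{3/2}$, both right-hand sides are at most $n_\infty$, and Fact 2.1 applies. Otherwise both are at most $d^{7/2}$, so we may assume $n\le d^{7/2}$. By Lemma 2.4, pass to a regular protocol with block size at most $2t\le d^2$ that uses at most $4n\le d^4$ copies.

For (6.1), Fact 2.1 also covers $t>d$. When $t\le d$, take $v_0=\frac{c_0}2\min\{1/d,\varepsilon\}$. Lemma 6.2 and Theorem 6.3(1) give

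$$
\left(\frac{dv_0}{10\varepsilon}\right)^2\le Cv_0n\sqrt t+o(1).
$$

The left side is at least one, so the $o(1)$ term can be absorbed. Hence $n\gtrsim d^2v_0/(\sqrt t\,\varepsilon^2)$, which is (6.1).

For (6.2), take $v_0=10\varepsilon/d$. Lemma 6.2 and Theorem 6.3(2) give

$$
1\lesssim\frac{\varepsilon^2n^2\sqrt t}{d^3}+\frac{\varepsilon^2nt}{d^2}.
$$

One of the two terms is $\Omega(1)$, which proves (6.2). ∎

*Proof of Theorem 1.3.* Proposition 3.2 and Theorem 4.1 give the upper bound. The lower bound follows from Fact 2.1, Theorem 6.1 and the elementary inequality

$$
\min\{a+b,\,c,\,e\}\le\min\{a,e\}+\min\{b,c\},
$$

which holds for all nonnegative $a,b,c,e$. ∎

## A Classical simulation of a block

This appendix proves Lemma 5.2. Fix a refined POVM. Let $\lambda=\lambda(y)$ be the partition associated with outcome $y$, and put $r=\lambda_1+\ell(\lambda)\le t+1$.

**Size of the partition.** The law of $\lambda$ is $\operatorname{tr}(\Pi_\lambda\rho_\theta^{\otimes t})$, and every eigenvalue of $\rho_\theta$ is at most $2/d$. By Fact 2.3(3) and a union bound, both $\Pr[\lambda_1\ge k]$ and $\Pr[\ell(\lambda)\ge k]$ are at most

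$$
\binom tk\binom{d+k-1}k\left(\frac2d\right)^k\le\left[2e^2t\left(\frac1{k^2}+\frac1{kd}\right)\right]^k .
$$

For $t\le d^2$ and $k\ge50\sqrt t$, this is at most $e^{-k}$. Therefore

$$
\mathbb Er\le C\sqrt t,\qquad\Pr[r\ge s]\le2e^{-s/2}\quad\text{for }s\ge100\sqrt t. \tag{A.1}
$$

**The mixture.** For now, allow $\theta$ to be any Hermitian matrix with $\|\theta\|_\infty<1/4$, and keep the formula $\rho_\theta=(I+\theta)/d$. Let $\Sigma=I+2\theta$, so that $\frac12I\preceq\Sigma\preceq\frac32I$. Then

$$
\rho_\theta^{\otimes t}=(2d)^{-t}\sum_{S\subseteq[t]}\Sigma^{\otimes S}\otimes I^{\otimes S^c}.
$$

Let $\mu\vdash|S|$ have $\ell=\ell(\mu)\le d$ rows. Let $X\in\mathbb C^{d\times\ell}$ have the complex Gaussian density

$$
\varphi_\Sigma(X)=\pi^{-d\ell}(\det\Sigma)^{-\ell}\exp\big(-\operatorname{tr}(\Sigma^{-1}XX^\dagger)\big).
$$

Wick's formula gives $\mathbb E(XX^\dagger)^{\otimes S}=\Sigma^{\otimes S}\sum_\pi\ell^{\,\mathrm{cyc}(\pi)}V_\pi$. By Fact 2.3(2),

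$$
\mathbb E\big[\Pi_\mu^S(XX^\dagger)^{\otimes S}\big]=c_\mu(\ell)\,\Pi^S_\mu\Sigma^{\otimes S}.
$$

Here $c_\mu(\ell)>0$, because $\mu$ has $\ell$ rows.

For $x=(S,\mu,X)$, define the positive semidefinite operator

$$
O_x=(2d)^{-t}c_\mu(\ell)^{-1}\,\Pi_\mu^S(XX^\dagger)^{\otimes S}\otimes I^{\otimes S^c}.
$$

When $S=\emptyset$, both $\mu$ and $X$ are empty. Discard those $x$ with $O_x=0$, and set

$$
\omega_x=O_x/\operatorname{tr}O_x,\qquad p_\theta(x)=\operatorname{tr}(O_x)\,\varphi_\Sigma(X).
$$

Let $\int dx$ include the sums over $S$ and $\mu$. Summing the preceding identities gives

$$
\rho_\theta^{\otimes t}=\int\omega_x\,p_\theta(x)\,dx. \tag{A.2}
$$

The states $\omega_x$ do not depend on $\theta$, and $p_\theta$ is a probability density when $\operatorname{tr}\theta=0$. For fixed $S$ and $\mu$, it is a polynomial times a nondegenerate Gaussian density. This justifies all differentiations under the integral below, and the smoothness of $F$.

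There is a second way to differentiate (A.2). For Hermitian $B$, write $\rho_{\theta+sB}=(\Sigma+(I+2sB))/(2d)$ and expand over $S$ as before. With $\Lambda_S(B)=\sum_{i\notin S}B_i$, this gives

$$
\partial_B\rho_\theta^{\otimes t}=\int2\Lambda_S(B)\,\omega_x\,p_\theta(x)\,dx. \tag{A.3}
$$

**Two formulas for the score.** Now fix $\theta\in\mathcal D$, and give $(x,y)$ the joint law $p_\theta(x)\operatorname{tr}(M_y\omega_x)$. Define a Hermitian matrix $G=G(x,y)$, independent of $\theta$, by

$$
\operatorname{tr}(GB)=\frac{2\operatorname{tr}(M_y\Lambda_S(B)\omega_x)}{\operatorname{tr}(M_y\omega_x)} .
$$

If the denominator vanishes then so does the numerator, and we set $G=0$. Let $\hat g$ be the traceless part of $G$. By (A.2) and (A.3), every Hermitian $B$ satisfies

$$
\partial_B\log L_y=\mathbb E[\partial_B\log p_\theta\mid y]=\mathbb E[\operatorname{tr}(GB)\mid y]. \tag{A.4}
$$

In particular, $g_y=\mathbb E[\zeta\mid y]=\mathbb E[\hat g\mid y]$.

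**The envelope.** The observable $\Lambda_S(B)$ commutes with $\omega_x$, so measuring it first does not change the law of $y$. In that experiment, $\operatorname{tr}(GB)/2$ is the conditional mean of the observed eigenvalue given $x$ and $y$. We apply this to three choices of $B$.

- For $B=I$, we get $\operatorname{tr}G\le2t$.
- For $B=|\psi\rangle\langle\psi|$ with $\psi$ a unit vector, the eigenspace of eigenvalue $k$ is spanned by vectors with $k$ tensor factors equal to $\psi$. Fact 2.3(1), with the one-row partition $(k)$, shows that $\Pi_\lambda$ annihilates these vectors when $k>\lambda_1$. Hence $0\preceq G\preceq2\lambda_1I$.
- For traceless $B$, Jensen's inequality gives $\mathbb E[(\hat g\cdot B)^2\mid x]\le4\operatorname{tr}(\Lambda_S(B)^2\omega_x)\le4t|B|^2/d$.

Define $\widehat F(x)=\mathbb E[\hat g\hat g^\top\mid x]$, which does not depend on $\theta$. The third observation gives $\widehat F\preceq(4t/d)I$. The first two give $|\hat g|^2\le4t\lambda_1$, so (A.1) implies $\operatorname{tr}F\le Ct^{3/2}$. Moreover,

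$$
F=\mathbb E\,g_yg_y^\top+\mathbb E\operatorname{Cov}(\hat g\mid y). \tag{A.5}
$$

This proves part 1 of the lemma.

**Information in the mixture.** For $B\in\mathbb H$, let $B'=B\Sigma^{-1}B$. Then $B'\succeq0$ and $\operatorname{tr}B'\le2|B|^2$. Differentiating the Gaussian density gives

$$
\begin{aligned}
\partial_B\log p_\theta&=2\operatorname{tr}(\Sigma^{-1}B\Sigma^{-1}XX^\dagger)-2\ell\operatorname{tr}(\Sigma^{-1}B),\\
-\partial_B^2\log p_\theta&=4\ell\operatorname{tr}(\Sigma^{-1}B')+4\,\partial_{B'}\log p_\theta .
\end{aligned}
$$

Given $y$, Fact 2.3(1) implies $\ell=\ell(\mu)\le\ell(\lambda)$ almost surely. Also, (A.4) gives $\mathbb E[\partial_{B'}\log p_\theta\mid y]\le2\lambda_1\operatorname{tr}B'$. Therefore

$$
\mathbb E[-\nabla^2\log p_\theta\mid y]\preceq16r\,I. \tag{A.6}
$$

Averaging over $y$ and using (A.1), we obtain $\mathbb E\zeta\zeta^\top=\mathbb E[-\nabla^2\log p_\theta]\preceq C\sqrt t\,I$, as required.

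**The Hessian.** Take the trace of (A.2) against $M_y$ and differentiate twice. This gives Louis's identity, which together with (A.6) reads

$$
\operatorname{Cov}(\zeta\mid y)=\mathbb E[-\nabla^2\log p_\theta\mid y]-H_y\preceq16r\,I-H_y .
$$

In particular, $H_y\preceq16r\,I$.

Differentiating (A.3) once gives $\nabla^2L_y/L_y=\mathbb E[\hat g\zeta^\top\mid y]$. Hence the conditional cross-covariance of $\hat g$ and $\zeta$ is $-H_y$. Their joint conditional covariance is positive semidefinite. So, whenever $16r<a$,

$$
\begin{pmatrix}\operatorname{Cov}(\hat g\mid y)&-H_y\\-H_y&aI-H_y\end{pmatrix}\succeq0,\qquad aI-H_y\succ0 .
$$

Taking a Schur complement yields $H_y(aI-H_y)^{-1}H_y\preceq\operatorname{Cov}(\hat g\mid y)$. For $s<1$ we have $e^s\le(1-s)^{-1}=1+s+s^2/(1-s)$. Therefore

$$
e^{H_y/a}\preceq I+\frac{H_y+\operatorname{Cov}(\hat g\mid y)}a\qquad\text{whenever }16r<a. \tag{A.7}
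$$

Finally, assume $t\le2d$ and $a\ge d/\log d$. By (A.1), the event $16r\ge a$ has probability at most $2e^{-d/(32\log d)}$. On this event we still have $H_y\preceq48d\,I$ and the bound (5.3). Hence (A.7) holds there after adding $2d^{48}I$ to its right side. For large $d$, this correction contributes at most $d^{-20}I$ to the expectation.

Since $\sum_yL_y=1$ on $\mathcal D$, we have $\mathbb EH_y=\mathbb E\,g_yg_y^\top$. Taking expectations and using (A.5) gives

$$
\mathbb E\,e^{H_y/a}\preceq(1+d^{-20})I+F/a .
$$

This proves part 2 and completes the proof of Lemma 5.2. ∎
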